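# A Short Proof of the Chaotic Iteration Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt's account of constraint propagation rests on the Chaotic Iteration Theorem: all fair iterations of finitely many inflationary and monotonic functions have the same limit as the iteration of their pointwise join. We prove this theorem, under its original assumptions, by a single closure argument. Instead of comparing the two iterations with each other, we show at once that both are cofinal in the set generated from the least element. No continuity, chain condition or fixed point theorem is used.

*Keywords:* chaotic iteration, fairness, constraint propagation.

## 1 Introduction

### 1.1 Motivation

A constraint propagation algorithm repeatedly applies functions that shrink the domains or the constraints of a problem. The order of these applications is largely free, so one needs to know that it does not affect the outcome. In Apt [2] this is the role of the Chaotic Iteration Theorem. The results given there on generic algorithms, constraint reduction and domain reduction are built on it.

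When the iterations stabilize, or the functions are continuous, the outcome can be identified as the least common fixed point of the functions. The theorem assumes neither, and its limit need not be a fixed point at all (see Example 1 in Section 3). The proof in [2] therefore bounds each of two sequences by the terms of the other, using a different induction for each direction.

Our aim is to show that this comparison can be avoided. The limit has a description that mentions no order of application: it is the least upper bound of everything that can be built from the least element by means of the given functions and the join. One argument establishes this for both sequences.

We give the proof in Section 2 and apply the theorem to constraints in Section 3. In Section 4 we compare the proof with the earlier ones.

### 1.2 Preliminaries

We use the terminology of [2].

**Definition 1.** A partial order $(D,\sqsubseteq)$ is an *$\sqcup$-po* if it has a least element $\bot$, any two elements $a,b$ have a least upper bound $a\sqcup b$, and any increasing sequence $d_0\sqsubseteq d_1\sqsubseteq\dots$ has a least upper bound, its *limit*. A sequence *eventually stabilizes at $d$* if all but finitely many of its terms equal $d$.

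A function $g:D\to D$ is *inflationary* if always $x\sqsubseteq g(x)$, and *monotonic* if $g(x)\sqsubseteq g(y)$ whenever $x\sqsubseteq y$. □

**Definition 2.** Let $F:=\{f_1,\dots,f_k\}$, with $k\ge1$, be a set of functions on an $\sqcup$-po. Each sequence $i_1,i_2,\dots$ of indices from $[1..k]$, called a *run*, determines an *iteration of $F$*:
$$d_0:=\bot,\qquad d_{j+1}:=f_{i_{j+1}}(d_j).$$
If each index occurs infinitely often, the run is *fair* and the iteration is *chaotic*. □

## 2 Chaotic Iterations

### 2.1 The Common Limit

**Theorem 1 (Chaotic Iteration).** *Let $F:=\{f_1,\dots,f_k\}$ consist of inflationary and monotonic functions on an $\sqcup$-po $(D,\sqsubseteq)$, and put $f(x):=f_1(x)\sqcup\dots\sqcup f_k(x)$. Then every chaotic iteration of $F$ has a limit, and this limit equals*
$$\bigsqcup_{j=0}^{\infty}f^j(\bot).$$

**Proof.** Let $R$ be the smallest subset of $D$ that contains $\bot$ and is closed under $\sqcup$ and $f_1,\dots,f_k$.

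Let $d_0,d_1,\dots$ be *either* a chaotic iteration of $F$ *or* the sequence $\bot,f(\bot),f^2(\bot),\dots$. It lies in $R$ by construction. It increases, because the $f_i$ are inflationary, so it has a limit. Moreover,
$$\text{for each } i,\quad f_i(d_j)\sqsubseteq d_{j+1}\ \text{ for infinitely many } j, \tag{$*$}$$
by fairness in the first case and by the definition of $f$ in the second.

The set $E:=\{x\in D\mid x\sqsubseteq d_m\text{ for some }m\}$ contains $\bot$. It is closed under $\sqcup$, because the $d_m$ form a chain. It is also closed under each $f_i$: given $x\sqsubseteq d_m$, take $j\ge m$ as in $(*)$, and monotonicity yields
$$f_i(x)\sqsubseteq f_i(d_j)\sqsubseteq d_{j+1}.$$

Hence $\{d_0,d_1,\dots\}\subseteq R\subseteq E$. So the sequence has the same upper bounds as $R$, and in both cases its limit is $\bigsqcup R$. □

### 2.2 Consequences

The proof is complete, and the rest of this section only shows that the corollaries drawn in [2] follow as easily. We keep the assumptions of the Chaotic Iteration Theorem 1 and the set $R$.

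**Definition 3.** A sequence is *exhaustive* if it is increasing, lies in $R$ and satisfies $(*)$. □

The last two paragraphs of the above proof establish the following.

**Note 1.**

(i) If an increasing sequence in $D$ satisfies $(*)$, then each element of $R$ is below one of its terms.

(ii) Every exhaustive sequence has the limit $\bigsqcup R$. □

**Corollary 1 (Stabilization).** *If one exhaustive sequence eventually stabilizes at $d$, then all of them do, in particular all chaotic iterations of $F$. Moreover, $d$ is then the least fixed point of $f$.*

**Proof.** By Note 1(i), $d$ is the greatest element of $R$. By the same item any exhaustive sequence reaches $d$, and it then stays there. Since $f(d)\in R$, we have $d\sqsubseteq f(d)\sqsubseteq d$. Finally, if $f(e)=e$, then the sequence $e,e,\dots$ satisfies $(*)$, so $d\sqsubseteq e$. □

**Corollary 2 (Comparison).** *Let $G$ be another finite nonempty set of inflationary and monotonic functions on $D$. Suppose that each $f_i$ is pointwise below some composition of functions from $G$. Then the limit of the chaotic iterations of $F$ is below that of the chaotic iterations of $G$.*

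**Proof.** Form the set $E$ for a chaotic iteration of $G$. As shown above, it contains $\bot$ and is closed under $\sqcup$ and the functions from $G$. Being downward closed, it is also closed under each $f_i$. So $R\subseteq E$, and the limit of this iteration is an upper bound of $R$. □

Two other kinds of computations occur in the analysis of the algorithms in [2].

- A terminating execution applies functions from $F$ to $\bot$ and ends in a common fixed point $d$. The sequence $d,d,\dots$ is then exhaustive, so the Stabilization Corollary 1 applies.
- An infinite execution of an algorithm with a queue yields a *semi-chaotic* iteration. This means that each index $i$ either occurs infinitely often in the run or satisfies $f_i(d_j)=d_j$ for all large $j$. Either alternative gives $(*)$, so the iteration is exhaustive. The conversion to a chaotic iteration carried out in [2] is no longer needed.

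## 3 Constraint Propagation

We now recall from [2] how the theorem is applied, and show that its full generality matters there.

Consider a constraint satisfaction problem $\mathcal P$, and let $A_1,\dots,A_n$ be either its domains or its constraints. For each $l$ fix a family of subsets of $A_l$ that contains $A_l$ and is closed under binary intersections and intersections of decreasing sequences. The product of these families, ordered componentwise by $\supseteq$, is an $\sqcup$-po in which joins and limits are componentwise intersections.

For an element $X=(X_1,\dots,X_n)$ of this product, let $Sol(X)$ consist of the solutions to $\mathcal P$ whose restriction to the variables of $A_l$ belongs to $X_l$, for each $l$. Call $g$ a *reduction function* if it is inflationary and $Sol(g(X))=Sol(X)$ for all $X$.

**Corollary 3 (Reduction).** *All chaotic iterations of a finite nonempty set of monotonic reduction functions have the same limit $L$, and $Sol(L)$ is the set of all solutions to $\mathcal P$.*

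**Proof.** The first claim follows from the Chaotic Iteration Theorem 1. For the second, $Sol$ is constant along an iteration and commutes with componentwise intersections. □

**Example 1.** Take the constraints $x>y$, $y>x$ and $x\ge z$, where $x,y$ range over $\mathbb N$ and $z$ over $\{0\}$. On triples $(X,Y,Z)$ of subsets of these domains, let

- $f_1$ replace $X$ by $\{a\in X\mid a>b\text{ for some }b\in Y\}$,
- $f_2$ replace $Y$ by $\{b\in Y\mid b>a\text{ for some }a\in X\}$,
- $f_3$ replace $Z$ by $\{c\in Z\mid a\ge c\text{ for some }a\in X\}$.

These are monotonic reduction functions of the kind used for arc consistency. With $N_j:=\{j,j+1,\dots\}$ we have $f^j(\bot)=(N_j,N_j,\{0\})$. So every chaotic iteration has the limit $(\emptyset,\emptyset,\{0\})$. This is not a common fixed point, since $f_3$ maps it to $(\emptyset,\emptyset,\emptyset)$. □

## 4 Concluding Remarks

### 4.1 Related Work

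Chaotic iterations come from numerical analysis; see Chazan and Miranker [5]. The formulation of Theorem 1 is due to Apt [2], who traces it to a more general result of Cousot and Cousot [6] and supplies a direct proof. That proof is the closest earlier work. In particular, our way of combining fairness with monotonicity, $f_i(x)\sqsubseteq f_i(d_j)\sqsubseteq d_{j+1}$, is taken from the proof of its Claim 1. Fair iterations were also studied, in the semantics of logic programs, by Lassez and Maher [8].

The later proofs known to us concern special cases. The Stabilization Lemma of Apt [3] assumes that the iteration stabilizes at a common fixed point. Theorem 1 of Garg and Garg [7] assumes a finite lattice. Theorem 4 of Nait Abdallah and van Emden [9] admits infinite iterations, which it handles by choosing suitable initial segments of the run, but it is stated for continuous operators. All three results identify the limit as a least fixed point, so none of them covers Example 1.

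Replacing an iteration by the smallest set closed under the relevant operations is a classical device in fixed point theory. It appears in the work of Kuratowski, in the Bourbaki–Witt theorem and in Pataraia's theorem; see Blanqui [4] and Adámek, Milius and Moss [1]. Passing from a chain to the ideal $E$ below it is likewise standard in domain theory. Our contribution is the observation that closing under the $f_i$ and *binary* joins, and not under limits, makes the two sides of Theorem 1 instances of one statement. We have not seen the theorem proved in this way.

### 4.2 Comparing the Proofs

The proof in [2] consists of two claims about a chaotic iteration $d_0,d_1,\dots$:
$$\forall j\,\exists m\ \ f^j(\bot)\sqsubseteq d_m \qquad\text{and}\qquad \forall m\ \ d_m\sqsubseteq f^m(\bot).$$
The first is proved by induction on $j$. Its induction step contains a further claim, which produces $k$ positions in the run, and then takes their maximum. The second is proved by a separate induction on $m$ and relies on the monotonicity of $f$.

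Our proof uses neither claim. Its one inductive argument about the order is the inclusion $R\subseteq E$, whose three cases are checked independently. No term of one sequence is compared with a term of the other, and the monotonicity of $f$ is never needed. The only cost is the definition of $R$ and the remark that both sequences lie in it. Formally that remark is also an induction, but it says only that each term is built from $\bot$ by means of $\sqcup$ and the $f_i$.

The following example shows that the two arguments differ in substance.

**Example 2.** Allow $F$ to be countably infinite. Our proof uses the finiteness of $F$ only to place $f^j(\bot)$ in $R$. So it still shows, word for word, that all chaotic iterations have the limit $\bigsqcup R$.

This conclusion cannot be reached through the two claims above. Take the chain $0<1<\dots<\omega<\omega+1$, and for $i\ge1$ put $f_i(n):=n+i$ for finite $n$ and $f_i(\omega):=f_i(\omega+1):=\omega+1$. These functions are inflationary and monotonic, and every chaotic iteration has the limit $\omega$. Their pointwise join $f$, however, satisfies $f^2(0)=\omega+1$, so the first claim fails. □

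### 4.3 Assessment

The theorem is not new, and its original proof was already elementary. The gain is that one argument replaces two different ones, and that it also covers semi-chaotic iterations and terminating executions without further constructions. In addition it identifies the outcome of propagation, whether or not this is a fixed point, as the least upper bound of all that can be derived in finitely many steps.
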